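# Finding the Minimum When the Active Variables Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a function of $d$ variables depends on only $\ell$ of them, has $r$ bounded derivatives, and satisfies a level set condition of order $s$ with constant $L$. We determine, up to subpolynomial factors, what it costs a deterministic minimization algorithm not to be told which variables are active. Earlier algorithms pay a factor $\log d$. The true cost changes its nature at $s=\ell-2$. Above this value it is an additive term of order $\log d$, independent of the accuracy $\varepsilon$, and we find the exact power of $L$ in its coefficient. At or below this value it is the factor $1+\varepsilon^{1/r}\log d$. The main analytic step is an inequality valid for all functions with $r$ bounded derivatives: the proportion of cubes of side $h$ on which the function comes within $h^r$ of its minimum is essentially at most the $r$-th root of the measure of the corresponding level set.

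**Keywords:** global minimization, level sets, active variables, query complexity

**MSC numbers:** 65Y20, 68Q25, 41A63, 90C26

## 1 Introduction

We consider the problem of computing the minimum $m(f)$ of a function on $[0,1]^d$ from adaptively chosen point values, when

$$f(x)=g(x_I),\qquad I\subset\{1,\dots,d\},\quad \#I=\ell\ge 2. \tag{1.1}$$

Neither $g$ nor $I$ is given. We fix an integer $r\ge1$ and assume that

$$|g|_r:=\max_{1\le|\alpha|\le r}\|D^\alpha g\|_{L_\infty}\le 1. \tag{1.2}$$

All results hold whether $g$ is taken in $C^r$ or in $W^r_\infty$. We also impose the following condition, which goes back to Perevozchikov [12].

**Level Set Condition:** *For $0\le s<\ell$ and $L\ge1$, we write $g\in\mathcal L(s,L)$ if*

$$V(\delta):=|\{x\in[0,1]^\ell:\ g(x)\le m(g)+\delta\}|\le L\delta^s,\qquad\delta>0. \tag{1.3}$$

Let $\mathcal K_d$ be the class of all $f$ satisfying (1.1)–(1.3). Let $n_d(\varepsilon)$ be the least number of queries with which a deterministic algorithm finds $m(f)$ to within $\varepsilon$ for every $f\in\mathcal K_d$. Then $n_\ell(\varepsilon)$ is the complexity when the active variables are known, and $n_\ell(\varepsilon)\le n_d(\varepsilon)$. A general bound $|g|_r\le M$ is covered by replacing $L$ with $LM^s$ and $\varepsilon$ with $\varepsilon/M$.

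For known variables and $r=1$, the problem was studied in [12, 11]. Cohen, DeVore, Petrova and Wojtaszczyk [6] treated general $r$ and brought in the model (1.1) from [9]. They solve one $\ell$-dimensional problem for each member of a perfect hash family, and their Theorem 4.2 amounts to

$$n_d(\varepsilon)\le CL\,\varepsilon^{-(\ell-s)/r}\log d. \tag{1.4}$$

Later work includes instance-dependent bounds for Lipschitz functions [2], and rates for smoother functions observed with noise, under a regularity assumption on their level sets [13]. Neither concerns unknown variables. If a probability of failure is allowed, random hashing removes $d$ from the problem, so the issue here is the price of a guaranteed error.

In (1.4) the two assumptions work separately: the level set condition lowers the exponent, and hashing deals with $I$. However, (1.3) also prevents $g$ from being flat in too many directions near its minimum, so it carries information about $I$. We ask how much of the cost of not knowing $I$ it removes.

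The answer depends on whether two variables can stay hidden. If $s>\ell-2$ they cannot, and the cost is additive. We prove that

$$n_d(\varepsilon)\le n_\ell(\varepsilon)+L^{\theta/r+o(1)}\log d+C(L), \tag{1.5}$$

and that $n_d(\varepsilon)\ge L^{\theta/r-o(1)}\log d$ for small $\varepsilon$. Here $o(1)$ refers to $L\to\infty$, and

$$\theta:=\begin{cases}\dfrac{\ell-1}{s}, & r=1,\ s>\ell-1,\\[2mm] 0, & r\ge2,\ s>\ell-\frac12,\\[1mm] \dfrac1{s-\ell+2}, & \text{in all other cases with } s>\ell-2.\end{cases} \tag{1.6}$$

The exponent blows up as $s$ decreases to $\ell-2$. For $s\le\ell-2$ and any fixed sufficiently large $L$, the cost becomes multiplicative:

$$n_d(\varepsilon)=\varepsilon^{o(1)}\,n_\ell(\varepsilon)\,\big(1+\varepsilon^{1/r}\log d\big),\qquad\varepsilon\to0, \tag{1.7}$$

uniformly in $d$. Thus the full factor $\log d$ in (1.4) is never needed for small $\varepsilon$. Even in the harder range, the ambient dimension does not affect the exponent until $d$ is about $\exp(\varepsilon^{-1/r})$.

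To obtain the power of $L$ in (1.5), we count the cubes that a tree algorithm cannot discard. These are the cubes of side $h$ on which $g$ comes within $Ch^r$ of its minimum. In [6] their total measure is bounded by $V(Ch)$. We show that it is at most

$$h^{-o(1)}\,V(Ch^r)^{1/r}, \tag{1.8}$$

with no assumption on the shape of the level sets. This is of interest even for known variables, where it replaces the factor $L$ in (1.4) by $L^{1/r}$.

The algorithm is described in §2, and (1.8) is proved in §3. The upper bounds are derived in §4 and the lower bounds in §5. Logarithms are to base 2. The constants $c,C$ depend only on $\ell,r,s$ unless indicated otherwise. The subpolynomial losses are powers of

$$\omega(u):=2^{\sqrt{\log 2u}},\qquad u\ge1.$$

Since $\omega\ge2$, such powers also absorb constants. We do not know whether these losses can be removed.

## 2 The core algorithm

### 2.1 Covering arrays

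A *covering array of strength $t$* is a set of words of length $d$ over $v$ symbols, called rows, that shows all $v^t$ patterns on each set of $t$ coordinates. Let $N(t,d,v)$ be the least number of rows. For $t\le1$ it equals $v^t$. For $t,v\ge2$ one has the known bound

$$N(t,d,v)\ge\max\Big\{v^t,\ \tfrac12v^{t-1}\log(d-t+2)\Big\}. \tag{2.1}$$

We recall why the second bound holds. Fixing the pattern on $t-2$ coordinates reduces it to $t=2$. Suppose there are $n$ rows, and let $A_p,B_p$ be the sets of rows carrying the two rarest symbols of column $p$. A uniformly random set of rows contains $A_p$ and misses $B_p$ with probability at least $2^{-2n/v}$. These $d$ events are disjoint, because $A_p$ meets $B_{p'}$ whenever $p\ne p'$. Hence $d\le 2^{2n/v}$.

For $t=2$ and $d\to\infty$, (2.1) is sharp [10]. For general $t$, the upper bound in [8] has order $v^t\log d/\log v$ as $d\to\infty$. We need a stronger estimate, uniform in $d$ and $v$, and so we prove one. The construction combines Behrend's use of lattice spheres [3] with the idea, found in [10, 1], of comparing two words at an extreme position where they differ.

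**Lemma 2.1** *For $0\le t\le\ell$, $d\ge \max(t,1)$ and $v\ge1$,*

$$N(t,d,v)\le\omega(v)^C\,v^{t-1}(v+\log d).$$

**Proof:** We may assume $t\ge2$, and we put $q:=\binom t2$. Let $e$ be the least positive integer with $H:=2^{e^2}\ge\max(v,t^2)$. Then $2^e\le\omega(v)^C$ and $H\le\omega(v)^Cv$. The box $\mathcal B:=\{0,\dots,2^e-1\}^e$ has $H$ points. The homomorphism $\pi(z):=\sum_l z_l2^{e(l-1)} \bmod v$ from $\mathbb Z^e$ maps $\mathcal B$ onto $\mathbb Z_v$.

We first build an array whose columns are the subsets $X\subset\mathcal B$. A row is specified by the following data:

- a point $p\in\{0,\dots,(q+1)(2^e-1)\}^e$;
- for each pair $\gamma\subset\{1,\dots,t\}$, a sphere $S_\gamma$ with center $p/q$ that meets $\mathcal B$, radius zero being allowed;
- signs $\eta_{\alpha\beta}=-\eta_{\beta\alpha}$ for $\alpha\ne\beta$, and distinct words $\sigma_1,\dots,\sigma_t\in\{0,1\}^q$;
- a vector $b\in\mathbb Z_v^t$ with $\sum_\alpha b_\alpha=\pi(p)$.

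For $z\in\mathcal B$, the number $|p-qz|^2$ is an integer smaller than $e(q+1)^24^e$. Hence there are at most $2^{Ce}Hv^{t-1}$ rows. Call $(\#(X\cap S_\gamma)\bmod2)_\gamma$ the signature of $X$. If it equals $\sigma_\alpha$, the entry in column $X$ is

$$b_\alpha-\pi(\mu_\alpha(X)),\qquad\text{where}\quad\mu_\alpha(X):=\sum_{\beta\ne\alpha}\eta_{\alpha\beta}\sum_{z\in X\cap S_{\{\alpha,\beta\}}}z.$$

All other entries are zero.

Let distinct columns $X_1,\dots,X_t$ and a pattern $\xi\in\mathbb Z_v^t$ be given. Choose $w\in\mathcal B$ with $\pi(w)=\sum_\alpha\xi_\alpha$, and minimize

$$\sum_\gamma|y-z_\gamma|^2-2w\cdot y$$

over $y\in\mathbb R^e$ and $z_{\{\alpha,\beta\}}\in X_\alpha\triangle X_\beta$. Every minimizer satisfies $qy=w+\sum_\gamma z_\gamma$. Fix one. Then $z_{\{\alpha,\beta\}}$ is the *unique* point of $X_\alpha\triangle X_\beta$ nearest to $y$. Indeed, a second nearest point would give another minimizer with the same $y$, violating this identity.

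Take $p:=qy$, and let $S_\gamma$ pass through $z_\gamma$. On $S_{\{\alpha,\beta\}}$ the sets $X_\alpha$ and $X_\beta$ differ in exactly one point. So the $t$ signatures are distinct, and we take them as the $\sigma_\alpha$. Let $\eta_{\alpha\beta}=1$ exactly when $z_{\{\alpha,\beta\}}\in X_\alpha$. Then

$$\sum_\alpha\mu_\alpha(X_\alpha)=\sum_\gamma z_\gamma=p-w.$$

Therefore $b_\alpha:=\xi_\alpha+\pi(\mu_\alpha(X_\alpha))$ is an admissible choice, and this row shows $\xi$.

Finally, a random map from $\{1,\dots,d\}$ to the $2^H$ columns fails to be injective on a given $t$-set with probability at most $q2^{-H}\le2^{-H/2}$. By the union bound, there are at most $1+2tH^{-1}\log d$ maps such that each $t$-set is mapped injectively by one of them. Pulling the array back by each of these maps proves the lemma. □

### 2.2 A tree algorithm that detects variables

Let $G_i$ be the set of midpoints of $r2^i$ equal subintervals of $[0,1]$. Each dyadic interval of length $2^{-i}$ contains $r$ of them. Tensor product interpolation at these nodes reproduces polynomials of degree less than $r$. By Taylor's formula, it approximates any function satisfying (1.2) to within $A2^{-ir}$ on each dyadic cube of side $2^{-i}$, where $A=A(\ell,r)\ge1$. Dyadic cubes are taken to be closed.

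We use binary search as in the learning of Boolean functions of few variables [7]. Suppose two points agree on a set $J$ of coordinates and give different values of $f$. Query the point that agrees with the first on half of the coordinates where they differ, and with the second elsewhere. Its value differs from at least one of the two. After at most $\lceil\log d\rceil$ repetitions we have a coordinate in $I\setminus J$. We call this *bisection*.

The algorithm below refines cubes as in [6], but only in the variables $J$ already found. It tests the others with a covering array. We write $j:=\#J$, $t:=\ell-j$, and $x=(z,y)$ with $z=x_J$. When $J=\emptyset$, the cube $[0,1]^J$ is a point and is its own only child.

**SEARCH($J$)** *Start with $\Gamma_0:=\{[0,1]^J\}$ and perform the following for $i=0,1,\dots$*

**STEP $i$:** *Let $Y_i$ be a smallest covering array of strength $t$ over $G_i$ on the coordinates outside $J$. Query $f(z,y)$ for all $Q\in\Gamma_i$, $z\in Q\cap G_i^J$ and $y\in Y_i$.*

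*If two queries with the same $z$ give different values, return a new coordinate by bisection and stop.*

*Otherwise call the step* quiet. *For each $Q\in\Gamma_i$, let $P_Q(z)$ interpolate the common values, and put*

$$\hat m_Q:=\min_QP_Q,\qquad\hat m_i:=\min_{Q\in\Gamma_i}\hat m_Q.$$

*Retain those $Q$ with $\hat m_Q\le\hat m_i+2A2^{-ir}$, and let $\Gamma_{i+1}$ consist of their children.*

Write $m:=m(g)=m(f)$. We call a dyadic cube $Q\subset[0,1]^\ell$ of side $2^{-i}$ *low* if $\min_Qg\le m+4A2^{-ir}$. Let $\nu_i$ be the total measure of the low cubes of side $2^{-i}$, and put $\nu_{-1}:=1$. The parent of a low cube is low, so $\nu_i$ is nonincreasing.

**Theorem 2.2** *Let $f\in\mathcal K_d$ and $J\subset I$.*

(i) *If Step $i$ is quiet, then $|\hat m_i-m|\le A2^{-ir}$ and $V(C2^{-ir})\ge2^{-irj}$.*

(ii) *Apart from bisection, the number of queries in Step $i$ is at most*

$$\omega(2^i)^C\,\nu_{i-1}\,2^{i(\ell-1)}(2^i+\log d). \tag{2.2}$$

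**Proof:** Suppose Step $i$ is quiet. The array $Y_i$ shows every pattern on $I\setminus J$. So for $Q\in\Gamma_i$ and any dyadic cube $Q'\subset[0,1]^{I\setminus J}$ of side $2^{-i}$, the interpolant of $g$ on $Q\times Q'$ is $P_Q$. Hence

$$|g(z,u)-P_Q(z)|\le A2^{-ir},\qquad z\in Q,\ u\in[0,1]^{I\setminus J}.$$

Thus every $\hat m_Q$ is at least $m-A2^{-ir}$. If $Q$ contains the $J$-coordinates of a minimizer, then $\hat m_Q\le m+A2^{-ir}$, and $Q$ is retained. By induction $\Gamma_i$ always contains such a cube, which gives the bound on $\hat m_i$.

If $Q$ is retained and $z_Q$ minimizes $P_Q$ on $Q$, then

$$g(z_Q,u)\le m+4A2^{-ir}\qquad\text{for all }u. \tag{2.3}$$

Moving each coordinate of $z_Q$ by at most $2^{-ir}$ changes $g$ by at most $\ell2^{-ir}$. This gives the bound on $V$.

By (2.3), all the cubes $Q\times Q'$ are low. So at most $2^{ij}\nu_i$ cubes are retained in Step $i$, and consequently $\#\Gamma_i\le2^{ij}\nu_{i-1}$. Step $i$ uses $r^j\,\#\Gamma_i\,\#Y_i$ queries, and (ii) follows from Lemma 2.1. □

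## 3 Counting low cubes

### 3.1 Two lemmas on semialgebraic sets

By a *family* we mean the subsets of a Euclidean space defined by one first-order formula in polynomial inequalities, as its real parameters vary. We use the following standard facts [4, 14].

- The members of a family have a bounded number of connected components.
- Each member is a finite disjoint union of $C^1$ manifolds.
- The members of dimension at most $a$ that lie in a fixed ball have bounded Hausdorff measure $\mathcal H^a$.

All families below depend only on $\ell$ and $r$.

Let $X\subset[0,1]^e$ with $e\le\ell$, and let $K$ be a positive integer. We denote by $N_K(X)$ the number of cubes of the uniform partition of side $1/K$ that meet $X$. For $S\subset\{1,\dots,e\}$, let $|\pi_SX|$ be the $\#S$-dimensional measure of the projection of $X$ onto the coordinates in $S$. In dimension zero we use counting measure.

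The first lemma is a coordinate form of Vitushkin's entropy bound, and the second is in the spirit of Yomdin's quantitative Sard theorem. See [14] for both.

**Lemma 3.1** *For the compact members $X\subset[0,1]^e$ of a family,*

$$N_K(X)\le C\sum_SK^{\#S}|\pi_SX|.$$

**Proof:** Translate the grid by a uniformly random vector. If a closed cell meets $X$, take a face of the cell of least dimension that meets $X$. Its affine hull is a flat of the grid, on which the coordinates in some set $S$ are constant. Since $X$ misses the relative boundary of the face, a whole component of the intersection of $X$ with the flat lies in the relative interior of the face.

A component arises in this way from at most $2^e$ cells, and each flat carries at most $C$ components. The expected number of flats of type $S$ that meet $X$ is $K^{\#S}|\pi_SX|$. Finally, each translated cell meets at most $3^e$ original cubes. □

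**Lemma 3.2** *Let $P:\mathbb R^e\to\mathbb R^e$ be a polynomial map of degree at most $r$. Let $X$ be the set of $x\in[0,1]^e$ at which $|P(x)|\le C_0$ and at least $\kappa$ singular values of $DP(x)$ are $\ge K$. Then $N_K(X)\le C(C_0)K^{e-\kappa}$.*

**Proof:** By Lemma 3.1 it suffices to show that $|\pi_SX|\le CK^{e-\kappa-a}$, where $a:=\#S$. This is trivial if $a\le e-\kappa$.

Otherwise, let $\Sigma$ consist of the lexicographically least point of $X$ in each nonempty fiber of $\pi_S$. It has dimension at most $a$. The graphs of $P$ over the sets $\Sigma$ belong to a family and lie in a fixed ball, so they have bounded $\mathcal H^a$ measure.

At each point of $X$ there is a $\kappa$-dimensional subspace on which $DP$ expands lengths by at least $K$. An $a$-dimensional tangent space of $\Sigma$ meets it in dimension at least $a+\kappa-e$. The map $x\mapsto(x,P(x))$ contracts no direction, so its Jacobian on this tangent space is at least $K^{a+\kappa-e}$. Hence $|\pi_SX|\le\mathcal H^a(\Sigma)\le CK^{e-\kappa-a}$. □

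### 3.2 The root inequality

For the rest of §3, fix $i\ge0$ and put $h:=2^{-i}$ and $\omega:=\omega(2^i)$. We pass from scale 1 to scale $h$ through the scales

$$\rho_n:=K^{-n},\quad 0\le n\le n^*,\qquad K:=2^b,\quad b:=\lceil\sqrt{i+1}\,\rceil,\quad n^*:=\lfloor i/b\rfloor.$$

Then $h\le\rho_{n^*}<Kh$. Both $K$ and the $n^*$-th power of any constant are bounded by $\omega^C$.

**Theorem 3.3** *Every $g$ on $[0,1]^\ell$ with $|g|_r\le1$ satisfies*

$$\nu_i\le\omega^C\,V(Ch^r)^{1/r}. \tag{3.1}$$

*In particular, if $g\in\mathcal L(s,L)$, then $\nu_i\le\omega^CL^{1/r}h^s$.*

The exponent $1/r$ cannot be increased, as $g(x)=x_1$ shows.

**Proof:** For $r=1$, every low cube lies in $\{g\le m+Ch\}$. So let $r\ge2$. We shall show that a low cube contributes little to the level set only if the Hessian is large nearby, and that near-critical points with large Hessian occupy few cubes.

*Step 1: touching by paraboloids.* This is the contact argument behind the Alexandrov–Bakelman–Pucci estimate [5]. Let $Q$ be a low cube of side $h$, and choose $z\in Q$ with $g(z)\le m+4Ah^r$. For $p\in[-h^{r-1},h^{r-1}]^\ell$, let $x$ minimize

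$$g(x)+\tfrac12h^{r-2}|x-z|^2-p\cdot(x-z)$$

over $[0,1]^\ell$. Comparison with $z$ gives

$$g(x)-m+\tfrac12h^{r-2}|x-z|^2\le4Ah^r+\sqrt\ell\,h^{r-1}|x-z|.$$

Hence $|x-z|\le Ch$ and $g(x)\le m+Ch^r$.

The point $x$ lies in the relative interior of one of the $3^\ell$ faces $E$ of the cube, the cube itself included. With a subscript $E$ denoting components along $E$, we have

$$T_E(x):=\nabla_Eg(x)+h^{r-2}(x-z)_E=p_E.$$

So, for a suitable constant $C_1$, the point $x$ belongs to

$$Z_E:=\{x\in E:\ g(x)\le m+C_1h^r,\ |\nabla_Eg(x)|\le C_1h^{r-1}\},$$

and in fact to the part $Z_{E,Q}$ of $Z_E$ within distance $C_1h$ of $Q$.

Every $p$ is obtained from some face. Hence there is a face $E$, of dimension $e$ say, with $|T_E(Z_{E,Q})|\ge ch^{(r-1)e}$. Let $\lambda_1(x),\dots,\lambda_e(x)$ be the singular values of the Hessian of $g|_E$. The area formula for the Lipschitz map $T_E$ gives

$$\int_{Z_{E,Q}}\Delta\ge ch^e,\qquad\Delta(x):=\prod_{l=1}^e\big(1+h^{2-r}\lambda_l(x)\big). \tag{3.2}$$

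*Step 2: sorting by the Hessian.* We claim that $Z_E$ can be split into at most $\omega^C$ measurable classes $Z$, each with a number $D\ge1$ such that

(a) $\Delta\le\omega^CD^{r-2}$ almost everywhere on $Z$;

(b) $Z$ is covered by at most $\omega^Ch^{-e}/D$ cubes of side $h$.

If $r=2$ or $e=0$, one class with $D=1$ will do. Otherwise the Hessian is continuous. For $0\le n<n^*$, let $\kappa_n(x)$ be the number of $l$ with

$$\lambda_l(x)\ge C_2K\rho_n^{r-2}, \tag{3.3}$$

where $C_2$ is a large constant. The classes are the sets on which the sequence $(\kappa_n)$ is constant. There are at most $(e+1)^{n^*}\le\omega^C$ of them. For each class put $D:=K^{\sum_n\kappa_n}$.

To prove (a), let $a_l$ be the number of $n<n^*$ for which (3.3) holds. These $n$ form a final segment, and $\sum_la_l=\sum_n\kappa_n$. If $a_l<n^*$, then (3.3) fails for $n=n^*-a_l-1$. If $a_l=n^*$, we use $\lambda_l\le\ell$. Since $\rho_{n^*}<Kh$, both cases give

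$$1+h^{2-r}\lambda_l\le CK^{2r}K^{(r-2)a_l}.$$

Multiplying over $l$ proves (a).

To prove (b), let $R=x_0+\rho_n[0,1]^e$ be a dyadic cube in $E$, with $n<n^*$. The map

$$\Phi(y):=\rho_n^{1-r}\,\nabla_Eg(x_0+\rho_ny)$$

has derivatives of order $r-1$ bounded by a constant. Its Taylor polynomial $P$ of degree $r-2$ therefore satisfies $|\Phi-P|\le C$ and $\|D\Phi-DP\|\le C$ on $[0,1]^e$.

At points corresponding to $Z\cap R$ we have $|\Phi|\le C_1$, because $h\le\rho_n$. At these points $D\Phi$ has $\kappa_n$ singular values that are at least $C_2K$. So $|P|\le C$ there, and if $C_2$ is large, at least $\kappa_n$ singular values of $DP$ are $\ge K$. By Lemma 3.2, $Z\cap R$ is covered by $CK^{e-\kappa_n}$ dyadic cubes of side $\rho_{n+1}$. Iterating, $Z$ is covered by $C^{n^*}\rho_{n^*}^{-e}/D$ cubes of side $\rho_{n^*}$. Subdividing these proves (b).

*Step 3: conclusion.* By (3.2), each low cube $Q$ can be assigned a face $E$ and a class $Z\subset Z_E$ with

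$$\int_{Z\cap Z_{E,Q}}\Delta\ge\omega^{-C}h^e.$$

Let $N$ cubes be assigned to a given pair $(E,Z)$. The sets $Z_{E,Q}$ have bounded overlap, and each of these $N$ cubes is within $C_1h$ of $Z$. So (a) and (b) give, respectively,

$$Nh^e\le\omega^CD^{r-2}|Z_E|,\qquad Nh^e\le\omega^CD^{-1}.$$

Multiplying the first inequality by the $(r-1)$-st power of the second, we get $(Nh^e)^r\le\omega^C|Z_E|$.

Now move the points of $Z_E$ into the cube by at most $h^r$ in each of the $\ell-e$ normal directions. This changes $g$ by at most $\ell h^r$, so $|Z_E|\,h^{r(\ell-e)}\le V(Ch^r)$. Therefore

$$(Nh^\ell)^r\le\omega^CV(Ch^r).$$

Taking $r$-th roots and summing over the at most $\omega^C$ pairs $(E,Z)$ proves (3.1). □

### 3.3 A bound for fixed $L$

For (1.7) we also need the best power of $h$ when $L$ is fixed. Write

$$s=k+\sigma,\qquad k:=\lfloor s\rfloor,\qquad s^*:=k+\min\{1,r\sigma\}.$$

Thus $s\le s^*\le\lceil s\rceil$, and $s^*=s$ if $r=1$ or $s$ is an integer.

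**Lemma 3.4** *If $|g|_r\le1$ and $g\in\mathcal L(s,L)$, then $\nu_i\le\omega^CLh^{s^*}$.*

**Proof:** Let $R$ be a low cube of side $\rho=\rho_n$. Let $P$ be a Taylor polynomial with $|g-P|\le C_3\rho^r$ on $R$. Every low subcube of $R$ of side $\rho/K$ meets

$$X:=\{x\in R:\ P(x)\le m+(4A+C_3)\rho^r\}.$$

Moving the coordinates of a point of $X$ by at most $\rho^r$ within $R$ keeps it in $U:=\{g\le m+C\rho^r\}$. By Fubini's theorem,

$$|\pi_SX|\,\rho^{r(\ell-\#S)}\le|U\cap R|.$$

We rescale $R$ and apply Lemma 3.1. We use the last bound when $\#S\ge\ell-k$, and $|\pi_SX|\le\rho^{\#S}$ otherwise. The number of low subcubes is then at most

$$CK^{\ell-k-1}+CK^\ell\rho^{-\ell-(r-1)k}|U\cap R|.$$

Multiply by $(\rho/K)^\ell$, sum over $R$, and use $|U|\le CL\rho^{rs}$. This gives

$$\nu_{(n+1)b}\le CK^{-k-1}\nu_{nb}+CL\rho_n^{k+r\sigma}.$$

Hence $u_n:=\nu_{nb}\,\rho_n^{-s^*}$ satisfies $u_0=1$ and $u_{n+1}\le Cu_n+CLK^\ell$. It follows that $u_{n^*}\le\omega^CL$. Since $\nu_i\le\nu_{n^*b}\le u_{n^*}(Kh)^{s^*}$, the lemma is proved. □

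## 4 The cost of the ambient dimension

**Theorem 4.1** *Let $\ell-2<s<\ell$, and let $\theta$ be given by (1.6). For all $L\ge1$, $d\ge\ell$ and $\varepsilon>0$,*

$$n_d(\varepsilon)\le n_\ell(\varepsilon)+\omega(L)^CL^{\theta/r}\log d+C(L). \tag{4.1}$$

**Proof:** Put $\tau:=s-\ell+2>0$. Once $\ell-1$ active coordinates are known, giving all the others one common value turns $f$ into $g$, up to the order of its variables. We can then finish with $n_\ell(\varepsilon)$ queries. So in the first two cases below it suffices to find $\ell-1$ active coordinates.

**CASE $r=1$ or $s\le\ell-1$:** Start from $J=\emptyset$. As long as $j\le\ell-2$, run **SEARCH($J$)** and add the returned coordinate to $J$. If Step $i$ is quiet, Theorem 2.2(i) and (1.3) give

$$2^{-ir(\ell-2)}\le2^{-irj}\le CL2^{-irs}.$$

So each run stops, and it performs only steps with $2^i\le v_1:=CL^{1/(r\tau)}$. By (2.2) and Theorem 3.3, a step with $2^i=v$ costs at most

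$$\omega(L)^C\,W(v)\,(v+\log d),\qquad W(v):=v^{\ell-1}\min\{1,L^{1/r}v^{-s}\}.$$

If $s\le\ell-1$, then $W$ is nondecreasing, and $W(v)\le W(v_1)\le CL^{1/(r\tau)}$. If $s>\ell-1$, then $W$ is largest at $v=L^{1/(rs)}$, where it equals $L^{(\ell-1)/(rs)}$. In both situations $W(v)\le CL^{\theta/r}$. There are at most $C\log(2L)$ steps and $\ell$ bisections in all, and (4.1) follows.

In the remaining cases $r\ge2$, and we use a boundary form of Remark 1.1 of [6]. Suppose a minimizer of $g$ lies in the relative interior of a face of dimension $e$. Near it, $g$ grows at most quadratically along the face and at most linearly across it. So $V(\delta)\ge c(g)\,\delta^{\ell-e/2}$ for small $\delta$, which forces

$$e\le2(\ell-s). \tag{4.2}$$

**CASE $r\ge2$ and $\ell-1<s\le\ell-\frac12$:** By (4.2), $g$ takes its minimum on an edge. Let $v=2^i$ be the least power of two exceeding $C_4L^{1/(r\tau)}$, where $C_4$ is a large constant, and put $h:=1/v$.

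Take a covering array of strength $\ell$ over $\{0,1,*\}$ with at most $C\log d$ rows. Replacing all the stars in a row by one parameter in $[0,1]$ gives a segment. Along it, $f$ has $r$-th derivative bounded by $\ell^r$. One of these segments contains a minimizer of $f$. On each segment we interpolate at the nodes $G_i$ and query $f$ at a minimizer of the interpolant. With $Cv\log d$ queries we obtain a point $x^0$ with $f(x^0)\le m+Ch^r$.

Now let $J\subset I$ with $t=\ell-j\ge2$. We query $f(x^0_J,y)$ for the following $y$.

- If $t=2$, we use the rows of a covering array of strength 2 over $G_i$.
- If $t\ge3$, we take an array of strength $t$ over the $r+1$ symbols $(G_i\cap[0,h])\cup\{*\}$, and replace the star by each point of $G_i$ in turn.

Either test costs at most $\omega(v)^Cv(v+\log d)$ queries.

Suppose all the values equal $f(x^0)$. By interpolation, $g(x^0_J,u)\le m+Ch^r$ for $u\in[0,1]^2$ if $t=2$, and for $u\in[0,1]\times[0,h]^{t-1}$ if $t\ge3$. For $t\ge3$ we have $t-1\le r(t-2)$, so in both cases this set of $u$ has measure at least $h^{r(t-2)}$. Moving the coordinates of $x_J^0$ by at most $h^r$, we find

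$$h^{r(\ell-2)}\le V(Ch^r)\le CLh^{rs}.$$

This is false if $C_4$ is large. So some value differs from $f(x^0)$, and bisection gives a new coordinate. Repeating the test until $j=\ell-1$ proves (4.1).

**CASE $r\ge2$ and $s>\ell-\frac12$:** By (4.2), $g$ takes its minimum at a vertex. A covering array of strength $\ell$ over $\{0,1\}$ gives $m(f)$ exactly with $C\log d$ queries. □

**Theorem 4.2** *Let $0\le s\le\ell-2$. For all $L\ge1$, $d\ge\ell$ and $0<\varepsilon\le1$,*

$$n_d(\varepsilon)\le\omega(1/\varepsilon)^C\,L\,\varepsilon^{-(\ell-s^*)/r}\big(1+\varepsilon^{1/r}\log d\big).$$

**Proof:** Let $i^*\ge0$ be the least integer with $A2^{-i^*r}\le\varepsilon$. Run **SEARCH($\emptyset$)** through Step $i^*$. Whenever a coordinate is returned, add it to $J$ and start again. After at most $\ell+1$ runs Step $i^*$ is quiet, and then $|\hat m_{i^*}-m|\le\varepsilon$.

By (2.2) and Lemma 3.4, Step $i$ costs at most

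$$\omega(1/\varepsilon)^CL\,2^{i(\ell-1-s^*)}(2^i+\log d).$$

Since $s^*\le\lceil s\rceil\le\ell-2$, these bounds grow geometrically in $i$. Summing them and adding the cost of the bisections proves the theorem. □

**Corollary 4.3** *For $0\le s<\ell$ and $0<\varepsilon\le1$,*

$$n_\ell(\varepsilon)\le\omega(1/\varepsilon)^C\big(L\varepsilon^{s-\ell}\big)^{1/r}.$$

**Proof:** Run **SEARCH($I$)** through Step $i^*$. Every step is quiet, and Step $i$ uses at most $C2^{i\ell}\nu_{i-1}$ queries. Apply Theorem 3.3 and sum over $i$. □

For $r=1$ and small $\varepsilon$, the complexity has order $L\varepsilon^{s-\ell}$ by [6]. So, up to a subpolynomial factor, $r$ derivatives reduce the whole Lipschitz complexity to at most its $r$-th root, including its dependence on $L$.

## 5 Optimality

As in [11, 6], we hide a small dip which may have either of two depths. Here the coordinates that carry the dip are hidden as well.

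Fix an integer $v\ge2$ and put $h:=1/v$. Divide $[0,1]$ into $v$ equal intervals, half-open except for the last. These will be the symbols of a covering array. In this section $k$ is any integer with $0\le k\le\min\{s,\ell-2\}$, and $\tau:=s-k$.

Let $\alpha=ah$ with $a\in\{1,\dots,v\}$. Let $\phi$ be the convolution of $(\cdot-\alpha)_+^r/r!$ with a smooth probability density supported in $[0,\alpha]$. On $[0,1]$ we have

$$|\phi|_r\le1,\qquad\phi=0\ \text{on }[0,\alpha],\qquad\phi(u)\ge(u-2\alpha)_+^r/r!.$$

A *profile* is a $C^r$ function $\psi:[0,1]^{\ell-k}\to[0,1]$ with maximum 1 such that

$$|\{\psi\ge1-u\}|\le Cu^\tau,\qquad u>0.$$

For a grid cell $R=y_R+[0,h]^{\ell-k}$ contained in $\{y_1\le\alpha\}$, let $\psi_R(y):=\psi((y-y_R)/h)$ on $R$, and $\psi_R:=0$ elsewhere. We call $R$ *admissible* if $\psi_R$ is $C^r$ on $[0,1]^{\ell-k}$. For such $R$ we define

$$g_{R,\beta}(z,y):=z_1+\dots+z_k+\phi(y_1)-\beta h^r\psi_R(y),\qquad\beta\in\{c_0,2c_0\}, \tag{5.1}$$

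where $c_0>0$ is so small that $2c_0|\psi|_r\le1$.

**Lemma 5.1** *Suppose that either $\alpha=1$, or $\tau\le1/r$ and $\alpha\ge h^{r\tau}$. Then $|g_{R,\beta}|_r\le1$, the minimum of $g_{R,\beta}$ is $-\beta h^r$, and*

$$g_{R,\beta}\in\mathcal L(s,\,C\alpha h^{-r\tau}).$$

**Proof:** The first two statements hold because $\phi(y_1)$ vanishes on $R$. The level set at height $\delta$ above the minimum is contained in $[0,\delta]^k\times Y$, where $Y$ is the corresponding level set of $g_{R,\beta}(0,\cdot)$. Since $\alpha h^{-r\tau}\ge1$, it suffices to show that $|Y|\le C\alpha(\delta/h^r)^\tau$ for $\delta\le1$.

If $\delta<\beta h^r$, then $Y\subset R$ and $|Y|\le Ch^{\ell-k}(\delta/h^r)^\tau$. This is enough, since $h^{\ell-k}\le\alpha$.

If $\delta\ge\beta h^r$, then $\phi(y_1)\le\delta$ on $Y$, so $|Y|\le\min\{1,\,2\alpha+C\delta^{1/r}\}$. Here $1\le C(\delta/h^r)^\tau$, which settles the case $\alpha=1$. In the other case we also use $\delta^{1/r}\le\delta^\tau\le\alpha(\delta/h^r)^\tau$. □

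We use these functions as follows. Place the variables $z$ in the first $k$ coordinates of $[0,1]^d$. When we say that $y_1$ is *visible*, it is placed in coordinate $k+1$; this is required if $\alpha<1$. The remaining variables are *hidden*, and they may be placed in any distinct remaining coordinates.

Consider an algorithm that uses $n$ queries and has error $\varepsilon<c_0h^r/2$ on a class containing all these functions. Answer its queries by (5.1) with $\beta=0$. These answers do not depend on $R$ or on the placement. The resulting queries must have the following property.

**Hitting Property:** *For every admissible $R$ and every placement of the hidden variables, some query has $\psi_R\ne0$.*

Otherwise both values of $\beta$ would produce the same answers, although the two minima differ by $c_0h^r>2\varepsilon$.

**Theorem 5.2** *Let $\ell-2<s<\ell$. There is $L_0=L_0(\ell,r,s)$ such that for $L\ge L_0$, $d\ge\ell$ and $\varepsilon\le cL^{-1/(s-\ell+2)}$,*

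$$n_d(\varepsilon)\ge c\,\frac{L^{\theta/r}}{\log L}\,\log d.$$

**Proof:** We take $\alpha=1$ and hide all the variables $y$. In each case below, $v$ is chosen so that Lemma 5.1 places the functions (5.1) in $\mathcal L(s,L)$, and the assumption on $\varepsilon$ gives $\varepsilon<c_0h^r/2$. Note that $\log(d-\ell+2)\ge c\log d$.

**CASE $r=1$ and $s>\ell-1$:** Take $k=0$ and $v=\lfloor cL^{1/s}\rfloor$. Let $\psi$ vanish near the boundary, equal $1-|y-y_0|^{\ell/s}$ near the center $y_0$, and be less than 1 elsewhere. Since $\ell/s>1$, it can be chosen in $C^1$, and it is a profile for $\tau=s$. Every cell is admissible. By the Hitting Property, the queries form a covering array of strength $\ell$. So (2.1) gives $n\ge cv^{\ell-1}\log d$.

**CASE $\theta=1/(s-\ell+2)$, as in the last line of (1.6):** Here $s\le\ell-\frac12$. Take $k=\ell-2$, so that $\tau\le3/2$, and $v=\lfloor cL^{1/(r\tau)}\rfloor$. Choose smooth functions $\psi_1,\psi_2:[0,1]\to[0,1]$ as follows.

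- $\psi_1$ vanishes near both endpoints and has a unique, nondegenerate maximum equal to 1.
- $\psi_2$ vanishes near 1, equals 1 only at 0, and has $\psi_2'(0)<0$.

Then $\psi(y)=\psi_1(y_1)\psi_2(y_2)$ satisfies $|\{\psi\ge1-u\}|\le Cu^{3/2}$, so it is a profile. The cells touching $y_2=0$ are admissible.

Consider one of the $d-\ell+2$ remaining coordinates $p$. Among the $v-1$ intervals other than the first, choose one that contains the $p$-th coordinate of the fewest queries. Let $A_p$ be the set of those queries, so that $\#A_p\le n/(v-1)$.

For $p'\ne p$, the Hitting Property gives a query in $A_p$ whose $p'$-th coordinate lies in the first interval. This query is not in $A_{p'}$. Hence the sets $A_p$ are distinct, and

$$d-\ell+2\le\sum_{u\le n/(v-1)}\binom nu\le(3v)^{n/(v-1)}. \tag{5.2}$$

This gives $n\ge cv\log d/\log v$.

**CASE $r\ge2$ and $s>\ell-\frac12$:** Take $k=\ell-2$, $v=2$ and $\psi(y)=\psi_2(1-y_1)\psi_2(y_2)$. This is a profile for every $\tau\le2$, and the cell at the corner $(1,0)$ is admissible. When $v=2$, the proof of (5.2) uses only this cell. Hence $n\ge c\log d$. □

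**Theorem 5.3** *Let $0\le s\le\ell-2$. There is $L_0=L_0(\ell,r,s)$ such that for $L\ge L_0$, $d\ge\ell$ and $\varepsilon\le c$,*

$$n_d(\varepsilon)\ge c\,\varepsilon^{-(\ell-s^*)/r}\big(1+\varepsilon^{1/r}\log d\big).$$

**Proof:** If $\sigma>1/r$, we replace $s$ by $\lceil s\rceil\le\ell-2$. This makes the class smaller and does not change $s^*$. So we may assume $\sigma\le1/r$, and we take $k=\lfloor s\rfloor$ and $\tau=\sigma$.

Let $\psi$ be smooth, vanish near the boundary, and have a unique, nondegenerate maximum equal to 1. It is a profile because $(\ell-k)/2\ge1\ge\tau$. All cells in $\{y_1\le\alpha\}$ are admissible. Let $v$ be the largest integer with $c_0v^{-r}>2\varepsilon$, and put $a:=\lceil v^{1-r\sigma}\rceil$. Then $h^{r\tau}\le\alpha\le2h^{r\tau}$, and Lemma 5.1 places the functions (5.1) in $\mathcal L(s,L_0)$.

If $\sigma=0$, then $\alpha=1$ and we hide all $\ell-k\ge2$ variables $y$. The Hitting Property gives $n\ge N(\ell-k,d-k,v)$.

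If $\sigma>0$, then $k\le\ell-3$. We make $y_1$ visible and hide the other $\ell-k-1\ge2$ variables. For each of the $a$ intervals in $[0,\alpha]$, the queries with $y_1$ in that interval form a covering array on the remaining coordinates. Hence $n\ge a\,N(\ell-k-1,d-k-1,v)$.

In both cases (2.1) yields $n\ge cv^{\ell-s^*-1}(v+\log d)$. Since $v\ge c\varepsilon^{-1/r}$, the theorem follows. □

Theorems 4.1 and 5.2 give (1.5) and show that its exponent is exact. Theorems 4.2 and 5.3, applied for the given $d$ and for $d=\ell$, give (1.7).
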